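\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{\it Remark}
\newtheorem{lemma}[definition]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Null controllability of SPDEs with isotropic space interactions from a ball larger than the interaction range}
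\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear stochastic parabolic equations with \emph{space interactions}: the drift at $x$ contains an average of the state around $x$, taken with respect to a rotation invariant measure of finite range $r$. The control acts in the drift only, on a region containing a ball of radius larger than $r$. We prove that the state can be driven exactly to zero in any time $T$, at a cost of at most $e^{C(1+1/T)}$. No regularity is required of the measure or of the boundary of the bounded domain. The coefficients may be random. They are assumed analytic in space on a connected open set which contains the centre of the ball and comes closer than $r$ to every point of the closed domain. The interaction coefficient is assumed Lipschitz in space, of one sign and bounded away from zero. The result appears to be new even for the deterministic heat equation with a ball average. Approximate controllability holds for bounded measurable coefficients if the interaction coefficient is nonzero almost everywhere. Counterexamples show that, in this class of equations, the threshold $r$ cannot be lowered in dimension three, and rotation invariance cannot be omitted. The main tool is a quantitative form of the support theorems of Titchmarsh and John. We end with an application, without sign constraints, to an epidemic model.
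\end{abstract}

\section{Introduction}

The aim of this paper is to show that a population with space interactions can be steered exactly by acting on one part of its habitat. Stochastic partial differential equations (SPDEs) with such interactions were proposed by Agram, Hilbert, Makhlouf \& \O ksendal \cite{AHMO}. In their model the growth of the density $Y(t,x)$ depends on a weighted average
\begin{equation}\label{avg}
\overline{Y}(t,x)=\int_{\R^n}Y(t,x+y)\rho(dy),
\end{equation}
where $Y$ is extended by zero outside the habitat $D\subset\R^n$. We write $K_r(x)$ for the open ball with centre $x$ and radius $r$, and $K_r=K_r(0)$. The basic case is the \emph{ball average}, in which $\rho$ is the uniform probability measure on $K_r$.

\begin{example}\label{ex1}
Let $\overline{Y}$ be the ball average, let $\alpha\neq0$ and $\beta$ be constants, and let $B(t)$ be a Brownian motion. Suppose that we can intervene only in an open set $D_0\subset D$. The model of \cite{AHMO}, with an additive control $u$ and zero boundary values, then reads
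\begin{equation}\label{model}
\begin{cases}
dY(t,x)=\Big(\frac12\Delta Y(t,x)+\alpha\overline{Y}(t,x)+\one_{D_0}(x)u(t,x)\Big)dt+\beta Y(t,x)dB(t),\\
Y(0,x)=\xi(x);\quad x\in D,\\
Y(t,x)=0;\quad (t,x)\in(0,T)\times\partial D.
\end{cases}
\end{equation}
\end{example}

Maximum principles for equations of this type are studied in \cite{AHMO}, \cite{AHO} and \cite{GHWZ}. They describe an optimal intervention, but do not say what an intervention can achieve. The basic question of that kind is the following.

\begin{problem}[Null controllability]\label{prob}
Given $T>0$ and $\xi\in L^2(D)$, find an adapted square integrable control $u$ such that $Y(T,\cdot)=0$ a.s.
\end{problem}

We solve this problem when $D$ is bounded and connected and $D_0$ contains a ball $K_{r_0}(x_0)$ with $r_0>r$. In particular, any given nonempty open set $D_0$ suffices when the contact distance $r$ is small enough. We do this for the more general equation
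\begin{equation}\label{state}
\begin{cases}
dY(t,x)=\big(A_xY(t,x)+\alpha(t,x)\overline{Y}(t,x)+\one_{D_0}(x)u(t,x)\big)dt+\beta(t,x)Y(t,x)dB(t),\\
Y(0,x)=\xi(x);\quad x\in D,\\
Y(t,x)=0;\quad (t,x)\in(0,T)\times\partial D,
\end{cases}
\end{equation}
where
\[
A_x\phi=\dv(a(t,x)\nabla\phi)+b(t,x)\cdot\nabla\phi+\gamma(t,x)\phi
\]
is uniformly elliptic and all coefficients are bounded and adapted. The weight $\rho$ is any finite rotation invariant measure of range $r$, possibly signed or singular. We assume that $\alpha$ is Lipschitz in $x$, has one sign and stays away from zero. We also assume that the coefficients are analytic in $x$ on a connected open set $D_1\ni x_0$ whose distance to each point of $\overline D$ is less than $r$. For $n\geq2$ this set can be a network of thin corridors. The precise conditions are listed in Section 2.

\begin{remark}
Some structure of the interaction is indispensable. If $\phi\in\mathcal{C}_0^\infty(D\setminus\overline{D_0})$ has $L^2$ norm one and $\psi=-\frac12\Delta\phi$, then the smooth symmetric kernel $\psi\otimes\phi+\phi\otimes\psi-(\psi,\phi)\phi\otimes\phi$ maps $\phi$ to $\psi$. With this kernel in place of $\alpha\overline Y$ in \eqref{model}, no control can change $\E(Y(t),\phi)$. See \cite{BH} for a related example. In particular, null controllability cannot hold for all symmetric $L^2$ kernels, as asserted in \cite{W}.
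\end{remark}

There are two classical approaches to null controllability of parabolic equations: the global Carleman estimates of Fursikov \& Imanuvilov \cite{FI} and the spectral method of Lebeau \& Robbiano \cite{LR}. Neither applies directly here. A non-local term cannot be absorbed by a Carleman weight, and the average \eqref{avg} does not in general commute with the Dirichlet Laplacian.

For deterministic heat equations with an integral term, Fern\'andez-Cara, L\"u \& Zuazua \cite{FLZ} proved null controllability under two conditions: the adjoint integral operator takes values in the analytic functions, and the eigenfunction coefficients of the kernel decay exponentially. Ervedoza, Le Balc'h \& Tucsnak \cite{ELT} and Olive \cite{O} replace the first condition by the Fattorini--Hautus test. Other results concern systems with analytic kernels \cite{LZ}, kernels of rank one on an interval \cite{MT}, and dependence on the total mass \cite{HL}. We refer to \cite{CCEM} for a recent survey. These results allow small control regions, but none of them covers the ball average of range smaller than the diameter of $D$.

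For SPDEs without interactions, Tang \& Zhang \cite{TZ} use a second control, acting in the noise on all of $D$. A single drift control suffices if $\beta$ does not depend on $x$, by L\"u \cite{L}, or if $\beta$ is analytic on a torus, by L\"u \& Wang \cite{LW}; see also \cite{HP}. Huang \& Liu \cite{HuL} showed that it need not suffice for smooth $\beta$.

Our method uses the interaction to carry the information. If the adjoint state $p$ vanishes on a ball of radius larger than $r$, the adjoint equation forces $\rho*(\alpha p)$ to vanish there too. By the support theorems of John \cite{J} and Volchkov \cite{V}, \cite{VV} (see also \cite{AK}), $p$ then vanishes on a larger ball, and we can iterate. That a non-local term can govern uniqueness regardless of the local terms is known for the fractional Laplacian, which has infinite range; see R\"uland \& Salo \cite{RS}.

The difficulty is to make our iteration quantitative. A logarithmic loss at each step would be far too large for null controllability. We therefore propagate only the low frequencies, with exponentially small errors. This idea comes from the work of Tataru \cite{T} and Laurent \& L\'eautaud \cite{LL} on unique continuation for differential operators. A quantitative support theorem for the Radon transform is in \cite{CDR}.

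The paper is organised as follows:
\begin{itemize}
\item In Section 2 we state the assumptions and the basic estimates for the adjoint backward SPDE (BSPDE).
\item In Section 3 we prove a quantitative support theorem for every rotation invariant weight of finite range (Theorem \ref{support}).
\item In Section 4 we prove approximate controllability (Theorem \ref{approx}) and our main result, null controllability (Theorem \ref{main}). We then show that the conditions on $D_0$ and $\rho$ cannot be omitted, and that the radius $r$ is the exact threshold for our class of equations in dimension three (Theorem \ref{sharp} and Example \ref{counter}).
\item In Section 5 we return to Example \ref{ex1}.
\end{itemize}

\section{The state equation and the adjoint BSPDE}

In this section we fix the setting. Let $\{\mathcal F_t\}_{t\geq0}$ be the augmented filtration of a real Brownian motion $B$ on $(\Omega,\mathcal F,\mathbb P)$. The set $\cU$ of controls is the Hilbert space of progressively measurable elements of $L^2((0,T)\times\Omega;L^2(D_0))$. Functions on $D$ are always extended by zero to $\R^n$. The letters $c,C$ denote positive constants which may change from line to line.

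\medskip
\noindent\textbf{Assumptions on} $(D,\rho,D_0)$
\begin{itemize}
\item[(a)] $D\subset\R^n$, $n\geq1$, is bounded, open and connected. The real signed measure $\rho$ has total variation $1$ and compact support, and is invariant under all orthogonal maps. Its \emph{range} $r=\max\{|y|;y\in\operatorname{supp}\rho\}$ is positive.
\item[(b)] $D_0\subset D$ is open, and $D\cap K_{r_0}(x_0)\subset D_0$ for some $x_0\in D$ and $r_0>r$.
\end{itemize}
\textbf{Assumptions on} $(a,b,\gamma,\alpha,\beta)$
\begin{itemize}
\item[(c)] The coefficients are real and bounded on $[0,\infty)\times\Omega\times D$, and measurable for the product of the progressive and the Borel $\sigma$-algebras. The matrix $a$ is symmetric and $a\geq\kappa\,\mathrm{Id}$ for a constant $\kappa>0$.
\item[(d)] Either $\alpha\geq\kappa$ everywhere or $\alpha\leq-\kappa$ everywhere, and the weak gradient $\nabla_x\alpha$ on $D$ is uniformly bounded.
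\item[(e)] There is a connected open set $D_1$ with $x_0\in D_1\subset D$ and $\operatorname{dist}(x,D_1)<r$ for all $x\in\overline D$, with the following property. For each compact $Q\subset D_1$ there is a constant $C_Q$ such that each coefficient $\phi$ satisfies
\begin{equation}\label{analytic}
|\partial_x^\nu\phi|\leq C_Q^{|\nu|+1}\nu!\quad\text{for all multi-indices }\nu
\end{equation}
on $[0,\infty)\times\Omega\times Q$.
\end{itemize}

Conditions (a) and (c) are in force in the rest of this section. Since $\rho$ is even, $\overline Y=\rho*Y$. The adjoint equation of \eqref{state} is
\begin{equation}\label{adjoint}
\begin{cases}
dp(t,x)=-\big[A_x^*p+\rho*(\alpha p)+\beta q\big](t,x)dt+q(t,x)dB(t),\\
p(T,x)=p_T(x);\quad x\in D,\\
p(t,x)=0;\quad(t,x)\in(0,T)\times\partial D,
\end{cases}
\end{equation}
where $A_x^*\phi=\dv(a\nabla\phi-b\phi)+\gamma\phi$ and $p_T\in L^2(\Omega,\mathcal F_T;L^2(D))$.

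Both equations are understood in the variational sense, in the triple $H_0^1(D)\subset L^2(D)\subset H^{-1}(D)$. Convolution with $\rho$ is a contraction on $L^2(\R^n)$, so the standard theory of coercive linear equations applies; see \cite{PR} for \eqref{state} and \cite{Be}, \cite{DM} for \eqref{adjoint}. It gives unique adapted solutions
\[
Y,p\in L^2(\Omega;\mathcal C([0,T];L^2(D)))\cap L^2((0,T)\times\Omega;H_0^1(D)),\qquad q\in L^2((0,T)\times\Omega\times D),
\]
and the It\^o formula yields
\begin{equation}\label{duality}
\E(Y(T),p_T)=(\xi,p(0))+\E\Big[\int_0^T\int_{D_0}u\,p\,dxdt\Big].
\end{equation}
Here $(\cdot,\cdot)$ is the inner product of $L^2(D)$. For a solution of \eqref{adjoint} and an interval $I\subset[0,T]$ we put
\[
\cE(t)=\E\|p(t)\|_{L^2}^2,\qquad \cO(I)=\E\Big[\int_I\int_{D_0}p^2dxdt\Big].
\]

\begin{lemma}\label{energy}
The function $\cE$ is absolutely continuous and
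\begin{equation}\label{en1}
\cE'(t)\geq\kappa\E\|\nabla p(t)\|_{L^2}^2+\tfrac12\E\|q(t)\|_{L^2}^2-C\cE(t).
\end{equation}
If $T\leq1$, $I=[t_0,t_1]\subset[0,T]$ and $0<h<t_1-t_0$, then
\begin{align}
\sup_I\cE+\E\int_I\big(\|p\|_{H^1}^2+\|q\|_{L^2}^2\big)dt&\leq C\cE(t_1),\label{en2}\\
\E\int_{t_0}^{t_1-h}\|p(t+h)-p(t)\|_{L^2}^2dt&\leq Ch^{1/2}\cE(t_1).\label{en3}
\end{align}
The constant $C$ depends only on the bounds in (c).
\end{lemma}

\dproof The It\^o formula for $\|p\|_{L^2}^2$ and Young's inequality give \eqref{en1}, and Gronwall's lemma gives \eqref{en2}. By the equation,
\[
\E\|p(t+h)-p(t)\|_{H^{-1}}^2\leq C\,\E\int_t^{t+h}\big(\|p\|_{H^1}^2+\|q\|_{L^2}^2\big)ds.
\]
The integral of this over $t$ is at most $Ch\cE(t_1)$. Now \eqref{en3} follows from $\|v\|_{L^2}^2\leq\|v\|_{H^1}\|v\|_{H^{-1}}$, the Cauchy--Schwarz inequality and \eqref{en2}.
\fproof

\section{Space averages and a quantitative support theorem}

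This section does not involve the SPDE. To avoid tracking constants through many steps, we work with sequences.

\subsection{Negligible families}

Fix numbers $\tau=\tau_j\to\infty$ and complex Hilbert spaces $\cH=\cH_j$. We usually omit the index $j$, and all estimates are meant for large $j$. A sequence of numbers is \emph{small} if it is $O(e^{-c\tau})$ for some $c>0$, and \emph{moderate} if it is $O(\tau^C)$ for some $C$. We write $X\lesssim X'$ if $X$ is at most $X'$ times a moderate factor which does not depend on the other variables present.

A \emph{family} on $\R^d$ is a sequence $f=f_j\in L^2(\R^d;\cH_j)$ with moderate norms. It is \emph{compactly supported} if all $f_j$ vanish outside one fixed ball. We use the Fourier transform $\widehat f(\eta)=\int e^{-i\eta\cdot y}f(y)dy$.

\begin{definition}
A family $g$ is \emph{oscillating} if $\|\widehat g\|_{L^2(|\eta|\leq c\tau)}$ is small for some $c>0$. A family $f$ is \emph{negligible} at $x$ if there are an oscillating family $g$ and a fixed neighbourhood $V$ of $x$ such that $\|f-g\|_{L^2(V)}$ is small. It is negligible on a set if it is negligible at each point of the set.
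\end{definition}

This is a vector valued variant, at frequency zero, of the notion of microsupport \cite{Ma}. Negligibility is a linear and local property, and the set where it holds is open.

For $\delta>0$ define a low-pass filter $\Pi_\delta f=k_\delta*f$ by
\[
k_\delta(x)=(2\pi)^{-d}e^{-\tau|x|^2/2}\int_{|\eta|<\delta\tau}e^{i\eta\cdot x}d\eta .
\]
Then $\widehat{k_\delta}(\eta)=\mathbb P(|\eta+\sqrt\tau Z|<\delta\tau)\in[0,1]$, where $Z$ is a standard Gaussian vector. Hence:
\begin{itemize}
\item[(F1)] The $L^1$ norms of $k_\delta$ and $\nabla k_\delta$ are moderate on $\R^d$, and small outside any fixed neighbourhood of $0$.
\item[(F2)] Both $\sup_{|\eta|\leq\delta\tau/2}(1-\widehat{k_\delta}(\eta))$ and $\sup_{|\eta|\geq2\delta\tau}(1+|\eta|)\widehat{k_\delta}(\eta)$ are small.
\end{itemize}
In particular, $f-\Pi_\delta f$ is oscillating for every family $f$.

We also need the usual cut-off functions of analytic microlocal analysis. If $Q$ is a compact subset of a bounded open set $U$, there are $\chi_N\in\mathcal C_0^\infty(U;[0,1])$, equal to $1$ on $Q$, with $|\partial^\nu\chi_N|\leq(CN)^{|\nu|}$ for $|\nu|\leq N$; see \cite[Theorem 1.4.2]{H}. Suppose that a scalar or operator valued function $\phi$ satisfies the bounds \eqref{analytic} on $U$. Leibniz' rule and integration by parts give
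\[
\|\widehat{\chi_N\phi}(\eta)\|\leq C\min\{1,(CN/|\eta|)^N\}.
\]
Given $c>0$, take $N=\lfloor c\tau/(eC)\rfloor$. Then
\begin{equation}\label{cutoff}
\text{the $L^1$ and $L^2$ norms of $\widehat{\chi_N\phi}$ are moderate on $\R^d$ and small on }\{|\eta|\geq c\tau\},
\end{equation}
uniformly over all $\phi$ with a given constant in \eqref{analytic}.

\begin{lemma}\label{calculus}
Let $f$ be a family.
\begin{itemize}
\item[(i)] If $f$ is negligible on a compact set $Q$, there is a neighbourhood $V$ of $Q$ such that $\|\Pi_\delta f\|_{H^1(V)}$ is small for every sufficiently small $\delta>0$. Conversely, if $V$ is open and $\|\Pi_\delta f\|_{L^2(V)}$ is small for one $\delta$, then $f$ is negligible on $V$.
\item[(ii)] If $f$ is compactly supported and negligible on $\R^d$, then $f$ is oscillating.
\item[(iii)] If $f_j$ and $\cH_j$ do not depend on $j$, then $f$ is negligible at $x$ if and only if $f=0$ a.e.\ near $x$.
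\item[(iv)] Let $\phi=\phi_j(y)$ be uniformly bounded operators on $\cH_j$, measurable in $y$, which satisfy \eqref{analytic} near $x$ uniformly in $j$. If $f$ is negligible at $x$, then so is $\phi f$.
\end{itemize}
\end{lemma}

\dproof (i): The converse holds because $f-\Pi_\delta f$ is oscillating. For the direct statement we may assume by compactness that $Q=\{x\}$. Take $g,V,c$ as in the definition, $2\delta\leq c$, and a neighbourhood $V'\Subset V$ of $x$. In
\[
\Pi_\delta f=\Pi_\delta g+\Pi_\delta\big(\one_V(f-g)\big)+\Pi_\delta\big(\one_{V^c}(f-g)\big)
\]
the first term is small in $H^1(V')$ by (F2), and the other two by (F1).

(ii): For small $\delta$, the $L^2$ norm of $\Pi_\delta f$ is small on a large ball by (i), and outside that ball by (F1). Moreover $\widehat{k_\delta}\geq\frac12$ for $|\eta|\leq\delta\tau/2$.

(iii): In this case $\Pi_\delta f\to f$ in $L^2$ as $j\to\infty$, so the claim follows from (i).

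(iv): Let $f-g$ be small near $x$, with $\widehat g$ small on $\{|\eta|\leq2c\tau\}$. Choose $\chi_N$ as in \eqref{cutoff}, equal to $1$ on a fixed ball around $x$. Split $\widehat{\chi_N\phi}$ at $|\eta|=c\tau$. Young's inequality shows that $\widehat{\chi_N\phi}*\widehat g$ is small in $L^2(|\eta|\leq c\tau)$. Thus $\chi_N\phi g$ is oscillating, and $\phi f-\chi_N\phi g$ is small near $x$.
\fproof

\subsection{Laplace transforms}

Negligibility on a sublevel set can be read off from a Laplace transform. Put
\[
\Sigma_c=\{\zeta\in\C;\ \re\zeta\geq1,\ |\zeta|\leq c\tau\}.
\]

\begin{lemma}\label{laplace}
Let $f$ be a compactly supported family on $\R^d$, let $\psi$ be a real polynomial and $\lambda\in\R$, and define
\[
L(\zeta,\eta)=\int e^{-\zeta\psi(y)-i\eta\cdot y}f(y)dy;\quad\zeta\in\C,\ \eta\in\R^d.
\]
\begin{itemize}
\item[(i)] If $f$ is negligible on $\{\psi\leq\lambda\}$, then $\|L(\zeta,0)\|\lesssim e^{-\lambda\re\zeta}$ on $\Sigma_c$ for some $c>0$.
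\item[(ii)] Suppose there are $c,C>0$ such that, for each fixed $\theta\in(0,c)$,
\[
\|L(\zeta,\eta)\|\leq e^{-\lambda\theta\tau+C|\eta|+o(\tau)}
\]
uniformly for $\re\zeta=\theta\tau$, $|\im\zeta|\leq c\tau$, $|\eta|\leq c\tau$. Then $f$ is negligible on $\{\psi<\lambda\}$.
\end{itemize}
\end{lemma}

\dproof (i): Let $Q$ be a closed ball containing the supports, and $U$ a larger open ball. Choose $\delta$ such that $\Pi_\delta f$ is small on $\overline U\cap\{\psi\leq\lambda\}$, and put $g=f-\Pi_\delta f$. By Cauchy's estimates, for a suitable $C$ the functions $\phi=e^{-C|\zeta|-\zeta\psi}$ satisfy \eqref{analytic} on $U$ uniformly in $\zeta$. Take $\chi_N$ as in \eqref{cutoff}, with $\delta/2$ in place of $c$, and write
\[
L(\zeta,0)=\int\chi_Ne^{-\zeta\psi}\Pi_\delta f\,dy+e^{C|\zeta|}\int\chi_N\phi\,g\,dy.
\]
The last integral is small, uniformly in $\zeta$, by Parseval's identity, \eqref{cutoff} and (F2). Splitting the first integral at $\psi=\lambda$, we obtain
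\[
\|L(\zeta,0)\|\lesssim e^{-\lambda\re\zeta}+e^{C|\zeta|-c'\tau};\quad\re\zeta\geq0,
\]
with $c'>0$. It remains to take $c=c'/(C+|\lambda|)$.

(ii): Let $\lambda'<\lambda$. With $Z$ a standard real Gaussian variable, Laplace inversion gives
\[
\Phi(s):=\mathbb P(s+\tau^{-1/2}Z<\lambda')=\frac1{2\pi i}\int_{\re\zeta=\theta\tau}e^{\zeta(\lambda'-s)+\zeta^2/(2\tau)}\frac{d\zeta}{\zeta}.
\]
Hence the Fourier transform of $g=\Phi(\psi)f$ is
\[
\widehat g(\eta)=\frac1{2\pi i}\int_{\re\zeta=\theta\tau}e^{\lambda'\zeta+\zeta^2/(2\tau)}L(\zeta,\eta)\frac{d\zeta}{\zeta}.
\]
For $|\im\zeta|\leq c\tau$ we use the hypothesis. Elsewhere we use $\|e^{\lambda'\zeta}L\|\lesssim e^{C'\theta\tau}$, where $C'$ does not depend on $\theta$. For $|\eta|\leq c\tau$ this gives
\[
\|\widehat g(\eta)\|\leq e^{\theta(\lambda'-\lambda+\theta/2)\tau+C|\eta|+o(\tau)}+e^{(C'\theta+\theta^2/2-c^2/2)\tau+o(\tau)}.
\]
Fix $\theta$ so close to $0$ that both coefficients of $\tau$ are negative. It follows that $g$ is oscillating. Finally, $1-\Phi(\psi)$ is uniformly small near each point where $\psi<\lambda'$.
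\fproof

From now on $\rho$ is as in (a). Let $m$ be the image of $\rho$ under $y\mapsto y_1$. It is an even measure on $[-r,r]$. Put $M(\zeta)=\int e^{-\zeta s}m(ds)$. The next lemma is a form of the classical fact behind Titchmarsh's convolution theorem. We include a proof.

\begin{lemma}\label{growth}
The functions $v_\tau(z)=\tau^{-1}\log|M(\tau z)|-r\re z$ tend to $0$ in $L^1_{loc}(\{\re z>0\})$.
\end{lemma}

\dproof These functions are subharmonic and nonpositive. Suppose the claim fails. By the compactness theorem for subharmonic functions \cite[Theorem 4.1.9]{H}, a subsequence either tends to $-\infty$ locally uniformly, or tends in $L^1_{loc}$ to a subharmonic $v\leq0$ which is not identically $0$. In the second case $v<0$ by the maximum principle, and the same theorem gives $\limsup\sup_Qv_\tau\leq\sup_Qv<0$ for compact $Q$.

Let $w(z)=(z-1)/(z+1)$. In both cases $v_\tau\leq-c$ on $\{|w|\leq\frac12\}$ along a subsequence. The maximum principle gives $v_\tau\leq c\log|w|$ on $\{\frac12\leq|w|<1\}$. Put $z=\zeta/\tau$, multiply by $\tau$ and let $\tau\to\infty$. Since $M$ is even, we get
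\[
|M(\zeta)|\leq e^{(r-2c)|\re\zeta|};\quad\zeta\in\C,
\]
where we may assume $2c<r$. By rotation invariance, $\int e^{-z\cdot y}\rho(dy)=M(\sqrt{z\cdot z})$ for $z\in\C^n$, and $|\re\sqrt{z\cdot z}|\leq|\re z|$. By the Paley--Wiener theorem, $\rho$ is supported in $\overline K_{r-2c}$. This contradicts the definition of $r$.
\fproof

\subsection{The support theorem}

\begin{theorem}[Support theorem]\label{support}
Let $\rho$ be as in (a), let $f$ be a compactly supported family on $\R^n$, and let $\sigma>0$. If $f$ is negligible on $\overline K_r(x)$ and $\rho*f$ is negligible on $K_\sigma(x)$, then $f$ is negligible on $K_{r+\sigma}(x)$.
\end{theorem}

\dproof We may take $x=0$. Let $\eps\in(0,\sigma/2)$ be such that $f$ is negligible on $\overline K_{r+\eps}$. Put $S=r+\sigma$ and $R=S-2\eps$. Since $\eps$ can be taken arbitrarily close to $0$, it suffices to prove that $f$ is negligible on $K_R$.

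\medskip
\noindent\emph{Step 1: Reduction to one variable.} For a family $v$ on $\R^n$, solve the wave equation with data $(v,0)$ and restrict the solution to $K_\eps$:
\[
W_v(s)=\big(\cos(s\sqrt{-\Delta})v\big)\big|_{K_\eps}\in L^2(K_\eps;\cH);\quad s\in\R.
\]
This function is even and continuous, and $\|W_v(s)\|\leq\|v\|_{L^2}$. It has three further properties.
\begin{itemize}
\item[(W1)] $\|W_v(s)\|\leq\|v\|_{L^2(K_{|s|+\eps})}$. This is the finite speed of propagation.
\item[(W2)] $m*W_v=W_{\rho*v}$. Indeed, $\int\cos((s-t)|\eta|)m(dt)=\cos(s|\eta|)\widehat\rho(\eta)$ by rotation invariance.
\item[(W3)] If $v$ is oscillating, the family $\one_{[-S,S]}W_v$ on $\R$ is negligible on $(-S,S)$. Indeed, for the one-dimensional filter $k_\delta$ we have $k_\delta*W_v=W_{v'}$, where $\widehat{v'}(\eta)=\widehat{k_\delta}(|\eta|)\widehat v(\eta)$. For $\delta$ close to $0$, the norm of $v'$ is small by (F2). By (F1), the truncation causes a small error on compact subsets of $(-S,S)$.
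\end{itemize}

By Lemma \ref{calculus}(i) we can choose $\delta$ such that $v=\Pi_\delta f$ is small in $L^2(K_{r+\eps})$ and $\rho*v=\Pi_\delta(\rho*f)$ is small in $L^2(K_{\sigma-\eps})$. By (W1) and (W2), $W_v$ is uniformly small on $[-r,r]$, and $m*W_v$ is uniformly small on $[0,\sigma-2\eps]$.

\medskip
\noindent\emph{Step 2: Division by $M$.} Let $w=\one_{[r,S]}W_v$ and $L_w(\zeta)=\int e^{-\zeta s}w(s)ds$. Then $m*w$ is supported in $[0,S+r]$. On $[0,\sigma-2\eps]$ it equals $m*W_v-m*(\one_{[-r,r)}W_v)$, which is uniformly small. Hence, for some $c',c>0$,
\[
\|M(\zeta)L_w(\zeta)\|\lesssim e^{-(\sigma-2\eps)\re\zeta}+e^{-c'\tau}\lesssim e^{-(\sigma-2\eps)\re\zeta};\quad0<\re\zeta<2c\tau.
\]
In the notation of Lemma \ref{growth}, this says that
\[
\tau^{-1}\log\|L_w(\tau z)\|\leq-R\re z-v_\tau(z)+o(1);\quad0<\re z<2c,
\]
uniformly in $z$. The left hand side is subharmonic or identically $-\infty$. Fix $\theta\in(0,c)$ and average over discs of radius $\theta/2$. By Lemma \ref{growth},
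\[
\tau^{-1}\log\|L_w(\tau z)\|\leq-R\theta+o(1)\quad\text{uniformly for }\re z=\theta,\ |\im z|\leq2c.
\]
We apply Lemma \ref{laplace}(ii) with $\psi(s)=s$, so that $L(\zeta,\eta)=L_w(\zeta+i\eta)$. It shows that $w$ is negligible on $(-\infty,R)$.

Now $\one_{[-S,S]}W_v(s)$ equals $w(s)+w(-s)$ up to a small term, and $f-v$ is oscillating. Together with (W3) this gives
\begin{equation}\label{Wneg}
\one_{[-S,S]}W_f\text{ is negligible on }(-R,R).
\end{equation}

\medskip
\noindent\emph{Step 3: Gaussian means of $f$.} Fix $0<\lambda<R^2/2$ and define the entire function
\[
H(\zeta,z)=\int e^{-\zeta(z-y)\cdot(z-y)/2}f(y)dy;\quad\zeta\in\C,\ z\in\C^n.
\]
For $\re\zeta>0$ we have $\int e^{-\zeta s^2/2}\cos(s|\eta|)ds=(2\pi/\zeta)^{1/2}e^{-|\eta|^2/(2\zeta)}$. Comparing Fourier multipliers, we get
\[
H(\zeta,\cdot)\big|_{K_\eps}=(2\pi/\zeta)^{(n-1)/2}\int_\R e^{-\zeta s^2/2}W_f(s)ds.
\]
For $\re\zeta\geq1$, the integral over $|s|>S$ is $\lesssim e^{-\lambda\re\zeta}$. For the integral over $|s|\leq S$ we use \eqref{Wneg} and Lemma \ref{laplace}(i) with $\psi(s)=s^2/2$. We find $c\in(0,1]$, fixed for the rest of the proof, such that
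\begin{equation}\label{Hreal}
\|H(\zeta,\cdot)\|_{L^2(K_\eps)}\lesssim e^{-\lambda\re\zeta};\quad\zeta\in\Sigma_c.
\end{equation}

We extend this bound to complex $z$. Let $\zeta\in\Sigma_c$. For $x,x'\in\R^n$ with $|x'|\leq1$, the compact support of $f$ gives $\|H(\zeta,x+ix')\|\lesssim e^{C\tau(1+|x|^2)}$. Put $F(z)=e^{-C_1\tau z\cdot z}H(\zeta,z)$, with $C_1$ so large that
\[
C(1+|x|^2)-C_1|x|^2\leq-\lambda-|x|^2\quad\text{for }|x|\geq\eps.
\]
By \eqref{Hreal} and $\re\zeta\leq\tau$, there is $C_2$ such that
\[
\|F\|_{L^2(\R^n)}\lesssim e^{-\lambda\re\zeta},\qquad\|F(x+ix')\|\lesssim e^{C_2\tau-|x|^2}\quad\text{for }|x'|\leq1.
\]
A shift of contour in the Fourier integral gives $\|\widehat F(\eta)\|\lesssim e^{C_2\tau-|\eta|}$. The inversion formula therefore holds for complex $|z|\leq\frac12$. Split it at $|\eta|=C_3\tau$, where $C_3=2(C_2+\lambda)$. The inner part is $\lesssim e^{-\lambda\re\zeta+C_3\tau|z|}$ by the $L^2$ bound, and the outer part is $\lesssim e^{-\lambda\tau}$. Hence
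\begin{equation}\label{Hcomplex}
\|H(\zeta,z)\|\lesssim e^{-\lambda\re\zeta+C\tau|z|};\quad\zeta\in\Sigma_c,\ z\in\C^n,\ |z|\leq\tfrac12.
\end{equation}

\medskip
\noindent\emph{Step 4: Return to $f$.} Let $L$ be the transform of $f$ in Lemma \ref{laplace}, with $\psi(y)=|y|^2/2$. Then
\[
L(\zeta,\eta)=e^{\zeta z\cdot z/2}H(\zeta,z),\quad\text{where }z=-i\eta/\zeta.
\]
Fix $\eta\in\R^n$ with $|\eta|\leq c\tau/2$. On the circular part of $\partial\Sigma_c$ we have $|z|=|\eta|/(c\tau)\leq\frac12$, so \eqref{Hcomplex} gives
\begin{equation}\label{Lbound}
\|e^{\lambda\zeta}L(\zeta,\eta)\|\lesssim e^{C|\eta|}.
\end{equation}
On the rest of $\partial\Sigma_c$ we have $\re\zeta=1$, and \eqref{Lbound} holds because $\|L\|\leq\|f\|_{L^1}$. By the maximum principle, \eqref{Lbound} holds on all of $\Sigma_c$. Lemma \ref{laplace}(ii), with $c/2$ in place of $c$, shows that $f$ is negligible on $\{|y|^2<2\lambda\}$. Let $\lambda\to R^2/2$.
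\fproof

The following lemma describes how the theorem will be iterated.

\begin{lemma}\label{chain}
Let $U\subset\R^n$ be open and connected, $x_0\in U$, and $\overline K_r(x_0)\subset\cG\subset\R^n$. Suppose that, for all $x\in U$ and $0<\sigma\leq r$,
\[
\overline K_r(x)\subset\cG\ \text{ and }\ \overline K_\sigma(x)\subset U\quad\Longrightarrow\quad K_{r+\sigma}(x)\subset\cG.
\]
Then $\overline K_r(x)\subset\cG$ for every $x\in U$.
\end{lemma}

\dproof The set $U'=\{x\in U;\overline K_r(x)\subset\cG\}$ contains $x_0$. With each point $x$ it contains $K_\sigma(x)$, where $\sigma=\min\{r,\frac12\operatorname{dist}(x,\partial U)\}$. So $U'$ is both open and closed in $U$.
\fproof

\section{The controllability problem}

\subsection{Approximate controllability}

We begin with the qualitative result, which needs no regularity of the coefficients.

\begin{theorem}[Approximate controllability]\label{approx}
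Assume (a)--(c), and that $\alpha\neq0$ almost everywhere. For all $T>0$ and $\xi\in L^2(D)$, the set $\{Y(T);u\in\cU\}$ is dense in $L^2(\Omega,\mathcal F_T;L^2(D))$.
\end{theorem}

\dproof By \eqref{duality} it suffices to show that $p_T=0$ if $p=0$ on $(0,T)\times\Omega\times D_0$. Regard $f=\alpha p$ as a function of $x$ with values in $\cH=L^2((0,T)\times\Omega)$. Let $\cG$ be the largest open subset of $\R^n$ on which $f=0$ a.e. By (b), $\overline K_r(x_0)\subset\cG$.

Since $\alpha\neq0$ a.e., we have $p=0$ on $\cG$. For $\phi\in\mathcal C_0^\infty(\cG\cap D)$, the semimartingale $(p(t),\phi)$ vanishes, and hence so do its martingale part and its drift. The first fact gives $q=0$ on $\cG\cap D$. The second then gives $\rho*f=0$ on $\cG\cap D$.

By Theorem \ref{support} and Lemma \ref{calculus}(iii), the hypothesis of Lemma \ref{chain} holds with $U=D$. Hence $D\subset\cG$, and $p_T=0$ by continuity in time.
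\fproof

\subsection{Null controllability}

We now come to the main result.

\begin{theorem}[Null controllability]\label{main}
Assume (a)--(e). There is a constant $C$ with the following properties.
\begin{itemize}
\item[(i)] For $0<T\leq1$, every solution of \eqref{adjoint} satisfies
\begin{equation}\label{obs}
\|p(0)\|_{L^2(D)}^2\leq e^{C/T}\,\E\Big[\int_0^T\int_{D_0}p^2dxdt\Big].
\end{equation}
\item[(ii)] For all $T>0$ and $\xi\in L^2(D)$ there is $u\in\cU$ such that the solution of \eqref{state} satisfies $Y(T)=0$ a.s., and
\[
\E\Big[\int_0^T\int_{D_0}u^2dxdt\Big]\leq e^{C(1+1/T)}\|\xi\|_{L^2(D)}^2.
\]
\end{itemize}
\end{theorem}

The proof rests on the following lemma.

\begin{lemma}\label{key}
Assume (a)--(e). Let $\tau=\tau_j\to\infty$. For each $j$, let $(p,q)$ be a solution of \eqref{adjoint} with $T=T_j\leq1$, and let $I=[t_0,t_1]\subset[0,T]$ be an interval, both depending on $j$. Suppose that
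\[
\tau(t_1-t_0)\geq1,\qquad\cE(t_1)=1,\qquad\cO(I)\leq e^{-\tau}.
\]
Then $\cE(t_0)$ is small.
\end{lemma}

\dproof Let $\cH=L^2(I\times\Omega;\C)$. By \eqref{en2}, the zero extensions of $p$, $\nabla p$ and $q$ are compactly supported families on $\R^n$. The coefficients act on $\cH$ by multiplication, and Lemma \ref{calculus}(iv) applies to them at each point of $D_1$.

Since $\alpha$ is only measurable in time, we average it. For $\eps>0$ put
\[
h=e^{-\eps\tau},\qquad\alpha^\eps(t,x)=\frac1h\int_t^{t+h}\alpha(s,x)ds,\qquad f^\eps=\alpha^\eps p.
\]
The function $\alpha^\eps$ obeys the same bounds as $\alpha$ in (c)--(e). It need not be adapted, and it will not appear in a stochastic integral. By (d), $1/\alpha^\eps$ also satisfies bounds of the form \eqref{analytic} near each point of $D_1$, uniformly in $j$.

\medskip
\noindent\emph{Step 1: If $p$ is negligible at $x\in D_1$, there are a neighbourhood $V$ of $x$ and $\eps_0>0$ such that $\rho*f^\eps$ is negligible on $V$ for all $\eps\in(0,\eps_0)$.}

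Take $\chi\in\mathcal C_0^\infty(D;[0,1])$ equal to $1$ on a ball $V$ around $x$, and define
\[
\Theta v=\big(\Pi_\delta(\chi v)\big)\big|_V.
\]
The operator $\Theta$ is a contraction from $L^2(D)$ to $L^2(V)$, and it has moderate norm from $H^{-1}(D)$ to $L^2(V)$. Write $\|\cdot\|_*$ for the norm of $L^2(I\times\Omega\times V)$. In $L^2(V)$ we have
\begin{equation}\label{filtered}
d(\Theta p)=-\Theta F\,dt+\Theta q\,dB(t),\qquad F=A_x^*p+\rho*(\alpha p)+\beta q.
\end{equation}
By \eqref{en2}, $\|\Theta F\|_*$ is moderate. By Lemma \ref{calculus}(i), we can choose $V$ and $\delta$ such that $\|\Theta p\|_*$ is small. Let $\vartheta(t)=(t-t_0)(t_1-t)$. The It\^o formula for $\vartheta^2\|\Theta p\|_{L^2(V)}^2$ gives
\[
\|\vartheta\,\Theta q\|_*^2\leq2\|\Theta p\|_*^2+2\|\Theta p\|_*\|\Theta F\|_*,
\]
which is small. Hence $\vartheta q$ is negligible at $x$.

By Lemma \ref{calculus}(i), $\nabla p$ is negligible at $x$ as well. By Lemma \ref{calculus}(iv), so are $\vartheta\beta q$, $\gamma p$ and $X=a\nabla p-bp$. Note that
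\[
\chi A_x^*p=\dv(\chi X)-\nabla\chi\cdot X+\chi\gamma p.
\]
After decreasing $V$ and $\delta$, Lemma \ref{calculus}(i) therefore gives $c>0$ such that
\begin{equation}\label{four}
\|\Theta p\|_*+\|\Theta A_x^*p\|_*+\|\vartheta\,\Theta q\|_*+\|\vartheta\,\Theta(\beta q)\|_*=O(e^{-c\tau}).
\end{equation}
None of $V,\delta,c$ depends on $\eps$.

For large $j$ we have $3h<t_1-t_0$. For $t\in J=[t_0+h,t_1-2h]$, integration of \eqref{filtered} yields
\begin{align*}
\Theta\Big(\rho*\frac1h\int_t^{t+h}\alpha p\,ds\Big)=\frac1h\Big[&\Theta p(t)-\Theta p(t+h)\\
&-\int_t^{t+h}\Theta(A_x^*p+\beta q)ds+\int_t^{t+h}\Theta q\,dB(s)\Big].
\end{align*}
On $[t,t+h]$ we have $\vartheta\geq h^2$. By \eqref{four} and the It\^o isometry, the right hand side is $O(h^{-3}e^{-c\tau})$ in $L^2(J\times\Omega\times V)$. By \eqref{en3},
\[
\frac1h\int_t^{t+h}\alpha p\,ds-f^\eps(t)=\frac1h\int_t^{t+h}\alpha(s)\big(p(s)-p(t)\big)ds
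\]
is $O(h^{1/4})$ in $L^2(J\times\Omega\times D)$. By \eqref{en2}, $f^\eps$ is $O(h^{1/2})$ in $L^2((I\setminus J)\times\Omega\times D)$. Altogether,
\[
\|\Theta(\rho*f^\eps)\|_*=O\big(e^{(3\eps-c)\tau}+e^{-\eps\tau/4}\big).
\]
By Lemma \ref{calculus}(i), Step 1 holds with $\eps_0=c/3$.

\medskip
\noindent\emph{Step 2: $f^\eps$ is oscillating for some $\eps>0$.}

Let $\cG$ be the set of points having a neighbourhood on which $f^\eps$ is negligible for all $\eps$ sufficiently close to $0$. It contains $\R^n\setminus\overline D$. By (b) and $\cO(I)\leq e^{-\tau}$, it contains $K_{r_0}(x_0)$.

Suppose that $\overline K_r(x)\subset\cG$ and $\overline K_\sigma(x)\subset D_1$, where $0<\sigma\leq r$. Then $p=f^\eps/\alpha^\eps$ is negligible on $\overline K_\sigma(x)$. By Step 1 and compactness, for all $\eps$ sufficiently close to $0$, the family $\rho*f^\eps$ is negligible on $K_\sigma(x)$ and $f^\eps$ is negligible on $\overline K_r(x)$. Theorem \ref{support} gives $K_{r+\sigma}(x)\subset\cG$.

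Thus Lemma \ref{chain} applies with $U=D_1$, and $\overline D\subset\cG$ by (e). Since $\overline D$ is compact, there is one $\eps$ for which $f^\eps$ is negligible on $\R^n$. Now use Lemma \ref{calculus}(ii).

\medskip
\noindent\emph{Step 3: Dissipation.} By Step 2 there is $c>0$ such that
\[
\mu(t)=\E\int_{|\eta|\leq c\tau}|\widehat{f^\eps}(t,\eta)|^2d\eta
\]
has a small integral over $I$. By (d), $f^\eps(t)\in H_0^1(D)\subset H^1(\R^n)$ for a.a.\ $(t,\omega)$. Plancherel's identity gives
\[
\kappa^2\cE(t)\leq\E\|f^\eps(t)\|_{L^2}^2\leq\mu(t)+C\tau^{-2}\big(\E\|\nabla p(t)\|_{L^2}^2+\cE(t)\big).
\]
Inserting this in \eqref{en1}, we get $\cE'\geq c'\tau^2\cE-C\tau^2\mu$ for large $j$, with $c'>0$. Hence
\[
\cE(t_0)\leq e^{-c'\tau^2(t_1-t_0)}+C\tau^2\int_I\mu(t)dt.
\]
Both terms are small, because $\tau(t_1-t_0)\geq1$.
\fproof

\noindent Proof of Theorem \ref{main}.\quad (i): We first show that there is an integer $k\geq2$ such that
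\begin{equation}\label{interp}
\cE(t_0)\leq e^{k/\ell}\,\cO(I)^{1/k}\,\cE(t_1)^{1-1/k}
\end{equation}
for all $T\leq1$, all solutions of \eqref{adjoint} and all $I=[t_0,t_1]\subset[0,T]$ of length $\ell>0$.

Suppose not. For each $j\geq2$ choose a solution and an interval violating \eqref{interp} with $k=j$. Then $\cE(t_0)>0$. By \eqref{en2} we may normalise $\cE(t_1)=1$, and then $\cE(t_0)\leq C$. Define
\[
\tau_j=j^2/\ell-j\log\cE(t_0).
\]
Then $\tau_j\ell\to\infty$ and $\cO(I)\leq e^{-\tau_j}$. By Lemma \ref{key}, $\cE(t_0)=O(e^{-c\tau_j})$ for some $c>0$. But the definition of $\tau_j$ gives $\cE(t_0)\geq e^{-\tau_j/j}$. This contradiction proves \eqref{interp}.

We finish with the telescoping argument of Miller \cite{Mi} and Phung \& Wang \cite{PW}. With $N=k^2+k-1$, the right hand side of \eqref{interp} equals $(e^{N/\ell}\cO(I))^{1/k}(e^{-1/\ell}\cE(t_1))^{1-1/k}$. By Young's inequality,
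\[
e^{-N/\ell}\cE(t_0)-e^{-(N+1)/\ell}\cE(t_1)\leq\cO(I).
\]
Let $\ell_i=\frac{T}{N+1}\big(\frac N{N+1}\big)^i$, $s_0=0$ and $s_{i+1}=s_i+\ell_i$. Then $s_i\to T$ and
\[
e^{-N/\ell_i}\cE(s_i)-e^{-N/\ell_{i+1}}\cE(s_{i+1})\leq\cO([s_i,s_{i+1}]).
\]
Since $\cE$ is bounded, summation over $i\geq0$ gives \eqref{obs} with $C=N(N+1)$.

(ii): Let $T\leq1$. By \eqref{obs}, the map $p|_{D_0}\mapsto-(\xi,p(0))$ is a well defined linear functional on a subspace of $\cU$, with norm at most $e^{C/(2T)}\|\xi\|_{L^2}$. Represent it by some $u\in\cU$ with the same norm. Then \eqref{duality} gives $\E(Y(T),p_T)=0$ for all $p_T$, so $Y(T)=0$. For $T>1$, use the control for the time $1$ and extend it by zero.
\fproof

\begin{remark}
The interaction can make an uncontrollable equation controllable. For $n\geq3$, Filonov \cite{F} constructed a bounded uniformly elliptic matrix $a(x)$ such that $\dv(a\nabla\,\cdot)$ has a compactly supported eigenfunction. Assume (a), (b) and $\overline{D_0}\neq\overline D$. Rescale this example into a closed ball $Q\subset D\setminus\overline{D_0}$ of radius less than $r$, put $a=\mathrm{Id}$ outside $Q$, and let $b=\gamma=\beta=0$. For $\alpha=0$, the eigenfunction rules out both approximate and null controllability. For every constant $\alpha\neq0$, Theorem \ref{main} applies with $D_1=D\setminus Q$.
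\end{remark}

\subsection{Small control regions and anisotropic weights}

Suppose that the coefficients of $A_x$ and $\alpha$ depend on $x$ only, and that a real function $f\in H_0^1(D)$, $f\neq0$, satisfies
\begin{equation}\label{hidden}
A_x^*f+\rho*(\alpha f)=-\lambda f\ \text{ in }D,\qquad f=0\ \text{ in }D_0,
\end{equation}
for some $\lambda\in\R$. Then $(p,q)=(e^{\lambda t}f,0)$ solves \eqref{adjoint}. By \eqref{duality}, $\E(Y(T),f)=e^{-\lambda T}(\xi,f)$ for all $u$. So approximate and null controllability both fail, for every $T$ and every $\beta$. We use this to show that the radius in (b) cannot be lowered.

\begin{theorem}[Sharpness of the radius]\label{sharp}
Let $n=3$, let $\rho$ be the ball average of range $r=1$, let $a=\frac12\mathrm{Id}$ and $\alpha=1$, and let $\beta$ be constant. For every $r_0\in(0,1)$ there are a ball $D=K_R$ with $R>1$ and continuous coefficients $b(x),\gamma(x)$, satisfying (c) and (e) with $x_0=0$, such that \eqref{state} with $D_0=K_{r_0}$ is neither approximately nor null controllable in any time.
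\end{theorem}

\dproof We may assume $r_0>\frac12$. For $\delta>0$ close to $0$, put $r_1=r_0+2\delta<1$ and $R=1+r_0+\delta$. We construct a radial solution of \eqref{hidden}.

Here $m(ds)=\frac34(1-s^2)\one_{[-1,1]}(s)ds$. If $g$ is odd and $f(x)=g(|x|)/|x|$, then
\[
\Delta f(x)=g''(|x|)/|x|,\qquad\rho*f(x)=(m*g)(|x|)/|x|.
\]
For continuous odd $g$, the function $m*g$ is odd and of class $\mathcal C^2$. With $\Lambda(s)=g(s)-\int_0^sg$, direct differentiation gives
\begin{equation}\label{mg}
(m*g)'(0)=3\int_0^1\Lambda\,ds,\qquad(m*g)''(s)=\tfrac32\big(\Lambda(1+s)-\Lambda(1-s)\big);\quad0\leq s\leq1.
\end{equation}

Call $\Lambda\in\mathcal C^3([0,2])$ \emph{admissible} if it is symmetric about $1$, vanishes on $[0,r_0]$, and
\[
\int_0^2\Lambda(s)ds=0,\qquad\int_0^2e^{-s}\Lambda(s)ds=1.
\]
It corresponds to the odd function given for $0\leq s\leq2$ by $g_1(s)=\Lambda(s)+\int_0^se^{s-t}\Lambda(t)dt$. We have $g_1=0$ on $[0,r_0]$ and $g_1(s)=e^s$ on $[2-r_0,2]$. By \eqref{mg}, $m*g_1=0$ on $[0,1]$.

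Let $\chi:[0,R]\to[0,1]$ be smooth, equal to $1$ on $[0,1+r_0]$ and positive on $[0,R)$, with a simple zero at $R$. Extend it by zero beyond $R$. Let $g$ be the odd function equal to $\chi g_1$ on $[0,2]$ and to zero beyond. Since $1+r_0>2-r_0$, for $s\in[0,1]$ we have
\[
m*g(s)=-\mu(s),\qquad\mu(s):=\frac34\int_{1+r_0}^2\big(1-(s-t)^2\big)^+(1-\chi(t))e^tdt.
\]
The function $\mu\geq0$ is of class $\mathcal C^2$ and does not depend on $\Lambda$. It vanishes on $[0,r_0]$, is $O(\delta)$ on $[0,r_1]$, and $\mu(r_1)>0$. Let $g_0''=2\mu$ with $g_0(0)=g_0'(0)=0$. Choose an admissible $\Lambda$ which equals $g_0(s)-\int_0^sg_0$ on $[0,r_1]$. The two integral conditions can be met on $(r_1,2-r_1)$, because $1$ and $\cosh(s-1)$ are linearly independent there. Then $g=g_0$ on $[0,r_1]$, so
\begin{equation}\label{inner}
\tfrac12g''+m*g=0\ \text{ on }[0,r_1],\qquad g(r_1)>0.
\end{equation}
On $[2-r_1,2]$ we have $\Lambda=O(\delta)$, and hence $g_1(s)=e^s+O(\delta)>0$ if $\delta$ is close enough to $0$.

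We can also make all zeros of $g$ in $[r_1,2-r_1]$ simple. They lie in the interior of a compact interval $Q\subset(r_1,2-r_1)$. For each $s\in Q$ there is a symmetric perturbation of $\Lambda$ in $\mathcal C_0^\infty(r_1,2-r_1)$ which preserves both integrals, equals $1$ at $s$, and has $L^1$ norm as close to $0$ as we like. Such a perturbation changes $g(s)$. By compactness, finitely many of them suffice to change $g(s)$ at every $s\in Q$. By Sard's theorem, for almost every linear combination of them, the perturbed $g$ has only simple zeros in $Q$. A combination close to $0$ creates no zeros in $[r_1,2-r_1]\setminus Q$.

Now $f(x)=g(|x|)/|x|$ belongs to $\mathcal C^3(\overline D)$ and vanishes on $K_{r_0}$ and on $\partial D$. Moreover, $f^2+|\nabla f|^2>0$ for $r_1\leq|x|\leq R$. By \eqref{inner}, the function $F=\frac12\Delta f+\rho*f\in\mathcal C^1(\overline D)$ vanishes on $K_{r_1}$. Define
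\[
b=\frac{F\,\nabla f}{f^2+|\nabla f|^2},\qquad\gamma=\dv b-\frac{Ff}{f^2+|\nabla f|^2}\quad\text{for }r_1\leq|x|\leq R,
\]
and $b=0$, $\gamma=0$ on $K_{r_1}$. Then $b\in\mathcal C^1(\overline D)$, $\gamma\in\mathcal C(\overline D)$ and $-\dv(bf)+\gamma f=-F$. This is \eqref{hidden} with $\lambda=0$. Condition (e) holds with $D_1=K_{r_1}$, since $R-r_1<1$.
\fproof

Even with constant coefficients, neither (b) nor rotation invariance can be omitted.

\begin{example}\label{counter}
Let $A_x=\frac12\Delta$, $\alpha=\frac32$ and $r>\pi$.
\begin{description}
\item[a)] Let $n=1$, $\rho=\frac12(\delta_r+\delta_{-r})$, $D=(0,r+\pi)$ and $D_0=(\pi,r)$. Put $f=0$ on $D_0$ and
\[
f(s)=\sin2s+2\sin s,\qquad f(r+s)=\sin2s-2\sin s;\quad0\leq s\leq\pi.
\]
Then $f\in\mathcal C^1(\overline D)\cap H_0^1(D)$, and substitution shows that \eqref{hidden} holds with $\lambda=\frac54$.
\item[b)] Let $n=2$, $\rho=\frac12(\delta_{(r,0)}+\delta_{(-r,0)})$ and
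\[
D=\big((0,r+\pi)\times(0,\pi)\big)\cup\big((\pi,r)\times(0,3\pi)\big)\cup\big((0,3r)\times(2\pi,2\pi+3r)\big).
\]
With $f$ as in a), take the function $f(x_1)\sin x_2$ on the first rectangle, extended by zero. It is supported in two squares. If $D_0$ is the complement in $D$ of these squares, then \eqref{hidden} holds with $\lambda=\frac74$. Here $D$ is connected and $D_0$ contains a disc of radius $3r/2$.
\end{description}
\end{example}

\section{Application to the control of an epidemic}

We return to the model \eqref{model}, where $Y(t,x)$ is the density of infected individuals and $-u(t,x)$ is the rate at which they are removed. Let $D$ be bounded, open and connected, and suppose that $D_0$ contains a closed ball of radius $r$. Then (a)--(e) hold with $D_1=D$.

Let $Y^*$ be a reference scenario, namely the solution of \eqref{model} with $u=0$ and initial density $\xi^*\in L^2(D)$. The choice $\xi^*=0$ corresponds to eradication. We measure the cost of an intervention by
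\[
J_N(u)=\E\Big[\int_0^T\int_{D_0}u(t,x)^2dxdt+N\int_D\big(Y(T,x)-Y^*(T,x)\big)^2dx\Big],
\]
where $N>0$ is the price of missing the target. The optimal cost stays bounded however high this price is.

\begin{theorem}
Under the assumptions of this section, let $T>0$ and $\xi\in L^2(D)$.
\begin{itemize}
\item[(i)] Among the controls with $Y(T)=Y^*(T)$ a.s.\ there is a unique one, $\widehat u$, of least norm, and
\[
\inf_{u\in\cU}J_N(u)\leq\|\widehat u\|_{\cU}^2\leq e^{C(1+1/T)}\|\xi-\xi^*\|_{L^2(D)}^2\quad\text{for all }N.
\]
\item[(ii)] The unique minimiser of $J_N$ satisfies $\widehat u_N=-p|_{D_0}$, where $p$ solves \eqref{adjoint} with $p_T=N(Y(T)-Y^*(T))$ and $Y$ is the optimal state. Moreover, $\widehat u_N\to\widehat u$ in $\cU$ as $N\to\infty$.
\end{itemize}
\end{theorem}

\dproof Apply Theorem \ref{main} to $Y-Y^*$. It shows that the controls with $Y(T)=Y^*(T)$ form a nonempty closed affine subspace of $\cU$, and it gives the bound in (i).

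The functional $J_N$ is continuous, strictly convex and coercive. By \eqref{duality}, its gradient is $2(u+p|_{D_0})$. This gives the formula for $\widehat u_N$. By (i), $\|\widehat u_N\|_\cU\leq\|\widehat u\|_\cU$, and the mean square terminal error is $O(1/N)$. So every weak limit point of $\widehat u_N$ reaches the target and has norm at most $\|\widehat u\|_\cU$. It therefore equals $\widehat u$. Weak convergence and the norm bound imply strong convergence.
\fproof

\begin{remark}
We have imposed no sign condition on $u$, and we do not claim that the controlled state stays nonnegative. Two further questions remain open here. The first is whether the ball average with constant coefficients can be controlled from smaller regions, since the example in Theorem \ref{sharp} has variable coefficients. The second is whether condition (e), which is not needed in Theorem \ref{approx}, is needed in Theorem \ref{main}.
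\end{remark}

\end{document}
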